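# Strategy spaces that guarantee equilibrium for games in choice form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonconvex strategy spaces force every game in choice form, with closed choice sets and contractible sections, to have an equilibrium. On closed simply connected manifolds, we prove that a profile of continuous replies can be deformed into one without equilibria exactly when its Lefschetz number vanishes. We also prove that this number factors over the feedback cycles among the players. Consequently, existence can fail only because of two players, or because of a group of players whose spaces carry spherical homology classes of one odd degree. For Lie groups and for replicated populations, the second obstruction is decided by two-player games, one prime at a time. Abstract economies and systems of vector quasi-equilibrium problems are treated as applications.

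## 1. Introduction and Preliminaries

Equilibrium existence theorems restrict both the players' choices and their strategy spaces. The spaces are convex in Fan's theorem [6], contractible polyhedra in Debreu's [4], and acyclic in the recent theorem of Blagojević and Schütte [2]. Tesfatsion [23] admits other spaces, but then needs the Lefschetz number of the given game to be nonzero. Patriche [19] uses games in choice form [22], in which a player is described only by the profiles that he accepts. She proves existence on compact convex sets and deduces results for abstract economies and vector quasi-equilibrium problems.

Convexity, contractibility and acyclicity all give the space of profiles the fixed point property. The choice form shows that this is more than a game needs, since a player reacts to the other strategies and never to his own. If one player chooses in $S^2$ and another in $S^3$, the composite of their continuous replies is null-homotopic. An equilibrium therefore exists, although neither sphere has the fixed point property.

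Our aim is to find out which families of spaces behave in this way. We first prove a converse of the Lefschetz theorem within the class of games. We then factor the Lefschetz number of a game over its feedback cycles. Together these results give necessary and sufficient conditions for existence, with any number of players. For example, existence is guaranteed on any three of the groups $SU(2)$, $SU(3)$, $G_2$, $Spin(7)$, but not on all four.

Several ideas come from earlier work. The classical converses of the Lefschetz theorem are due to Wecken [24] and Schirmer [20]. Their deformations may make a reply depend on the player's own strategy, so they do not apply to games. Our factorization is a nonlinear counterpart of Amitsur's determinant formula [1]. It uses the principle of Gottlieb [9] and Oprea [18] that central homology classes split off odd spheres. Fadell [5] and Kwasik and Sun [13] studied Lefschetz numbers on special products. Bredon [3] discovered that different primes can cooperate to destroy the fixed point property of a product, and Husseini [12] gave examples of this failure among manifolds.

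Maps are continuous, and (co)homology is rational unless stated otherwise. The Lefschetz number of a self-map $f$ is denoted by $L(f)$. If $L(f)\ne0$ and the space is a compact metrizable absolute neighbourhood retract (ANR), then $f$ has a fixed point. A class in $H_d(X)$ is *spherical* if it lies in the span of the Hurewicz image of $\pi_d(X)$. By a theorem of Serre [21], if $X$ is a compact polyhedron and $d$ is odd, every class in $H^d(X)$ has a nonzero multiple induced by a map $X\to S^d$.

We also need the following approximation result.

**Lemma 1** ([8], [14]). *Let $T$ be a correspondence between compact ANRs, with closed graph and nonempty contractible values. Every neighbourhood of its graph contains the graph of a map.*

Section 2 states the results on games, and Section 3 gives the applications. Section 4 concludes. The proofs are in the Appendix.

## 2. Equilibrium results

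Let $N$ be any set of players. Throughout, the $X_i$, $i\in N$, are closed simply connected smooth manifolds of positive dimension. We put $X=\prod_iX_i$ and $X_{-i}=\prod_{j\ne i}X_j$.

**Definition 1.** A *game in choice form* is a family of sets $\mathcal C_i\subset X$. It is *regular* if every $\mathcal C_i$ is closed and all sections $\mathcal C_i(x_{-i})\subset X_i$ are nonempty and contractible. An *equilibrium* is a point of $\bigcap_i\mathcal C_i$.

This is called a strong equilibrium in choice in [19].

**Definition 2.** The family $(X_i)_{i\in N}$ has the *equilibrium property* if every regular game on it has an equilibrium.

A *reply profile* is a family of maps $F_i:X_{-i}\to X_i$, regarded also as a self-map $F$ of $X$. The graphs of the $F_i$ form a regular game, whose equilibria are the fixed points of $F$. They are also the pure Nash equilibria for the payoffs $-\operatorname{dist}(x_i,F_i(x_{-i}))$.

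The first theorem shows that the Lefschetz number is the only obstruction to removing equilibria.

**Theorem 1.** *Let $N$ be finite and let $F$ be a reply profile. The following are equivalent:*

*a) $L(F)=0$;*

*b) there is a reply profile $F'$ without equilibria such that $F_i'$ is homotopic to $F_i$ for every $i$.*

**Corollary 1.** *A family has the equilibrium property if and only if $L(F)\ne0$ for every reply profile on every finite subfamily. In that case, regular games also have equilibria on any compact ANRs $X_i'$ homotopy equivalent to the $X_i$.*

We next compute $L(F)$. Fix base points. The *reaction* $f_{ij}:X_j\to X_i$ is obtained from $F_i$ by holding all strategies except $x_j$ at their base points. In particular, $f_{ii}$ is constant.

A *cycle* is a word $\gamma=(i_0,\dots,i_{k-1})$ of players, taken up to rotation, that is not a power of a shorter word. Players may occur more than once. We put $|\gamma|=k$ and
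$$f_\gamma=f_{i_0i_1}f_{i_1i_2}\cdots f_{i_{k-1}i_0}.$$

**Definition 3.** Let $f$ be a self-map of a simply connected compact polyhedron $M$. A map $\sigma:S^d\to M$ *commutes with* $f$ if some map $M\times S^d\to M$ restricts, up to homotopy, to $f$ and $\sigma$ on the two factors. Let $W_d(f)\subset H_d(M)$ be spanned by the classes of the maps that commute with some iterate of $f$. We put
$$\Delta_d(f,t)=\det\big(1-tf_*\mid W_d(f)\big)\in\mathbb Z[t].$$

If $\sigma$ commutes with $f^k$, then $f\sigma$ commutes with $f^{k+1}$. Thus $f_*$ preserves $W_d(f)$ and its lattice of integral classes, as the definition requires.

**Theorem 2.** *To every self-map $f$ as above one can attach a number $\ell(f)$ such that*
$$L(f)=\ell(f)\prod_{d\text{ odd}}\Delta_d(f,1),\tag{1}$$
*and such that the following hold for every reply profile $F$ with finitely many players:*

*a) $\ell(f_\gamma)$ and $\Delta_d(f_\gamma,t)$ do not depend on the starting point of $\gamma$, and $\ell(f_\gamma)=1$ for all but finitely many cycles;*

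*b) the formal product $D_d(t)=\prod_\gamma\Delta_d(f_\gamma,t^{|\gamma|})$ is a polynomial;*

*c) the Lefschetz number of the profile is*
$$L(F)=\prod_\gamma\ell(f_\gamma)\prod_{d\text{ odd}}D_d(1).\tag{2}$$

For odd $d$, let $N_d$ be the set of players $i$ for which $H_d(X_i)$ contains a nonzero spherical class. Only cycles inside $N_d$ contribute to $D_d$, because any other $f_\gamma$ annihilates the spherical classes of degree $d$. If every $N_d$ has at most one member, (2) becomes
$$L(F)=\prod_\gamma L(f_\gamma).$$

A *round trip* is any composite of maps $X_i\to X_j\to X_i$ with $i\ne j$. We consider three conditions on the family.

- **(A)** $L(u)\ne0$ for every round trip $u$.
- **(B)** For every odd $d$, the family $(X_i)_{i\in N_d}$ has the equilibrium property.
- **(C)** For every odd $d$ there is a prime $p$ such that $\Delta_d(u,t)\equiv1\pmod p$ for every round trip $u$.

For two players, $L(F)=L(F_1F_2)$. Hence (A) says that every pair of players has the equilibrium property. Our main existence result is the following.

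**Theorem 3.** *A family has the equilibrium property if and only if it satisfies (A) and (B). Moreover, (A) and (C) together imply the equilibrium property.*

In particular, if no $N_d$ has more than two members, all regular games have equilibria as soon as all regular two-player games do.

Conditions (A) and (C) involve only two players at a time. They give the exact answer in the next two cases, however large the sets $N_d$ are.

**Theorem 4.** *a) If every manifold in the family occurs infinitely often, the equilibrium property is equivalent to (A) and (C) together.*

*b) If all the $X_i$ are compact simply connected Lie groups, the equilibrium property is equivalent to (C).*

For Lie groups, (C) says that for each odd $d$ there is a prime $p$ modulo which all round trips act nilpotently on $\pi_d/\text{torsion}$.

**Corollary 2.** *a) A family of spheres of dimension at least two and of complex or quaternionic projective spaces has the equilibrium property if and only if no sphere and no $\mathbb CP^{2r+1}$ occurs twice.*

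*b) Every family of pairwise nonisomorphic groups taken from $SU(n)$, $Sp(n)$ and $G_2$ has the equilibrium property.*

*c) The family $SU(2),SU(3),G_2,Spin(7)$ does not have the equilibrium property, but each of its proper subfamilies does.*

## 3. Systems of vector quasi-equilibrium problems

We pass from games to economies and equilibrium problems by the method of [19]. Agent $i$ chooses $x_i\in X_i$ and an auxiliary variable $y_i\in K_i$. Here $K_i$ is a nonempty compact convex metrizable subset of a locally convex space, and $K=\prod_iK_i$.

The agent has constraints $A_i:X_{-i}\to2^{X_i}$ and $Q_i:K_{-i}\to2^{K_i}$, and preferences $P_i:X\times K\to2^{X_i}$. He is *satisfied* at $(x,y)$ if
$$x_i\in A_i(x_{-i}),\qquad y_i\in Q_i(y_{-i}),\qquad A_i(x_{-i})\cap P_i(x,y)=\emptyset.$$

**Theorem 5.** *Let $(X_i)_{i\in N}$ have the equilibrium property. Suppose that, for every $i$:*

*a) $A_i$ and $Q_i$ have closed graphs, and $A_i$ is lower semicontinuous;*

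*b) $P_i$ has an open graph;*

*c) for each $(x_{-i},y_{-i})$, the pairs $(x_i,y_i)$ that satisfy agent $i$ form a nonempty contractible set.*

*Then some $(x,y)$ satisfies all agents.*

Now let $Y_i$ be topological vector spaces, with correspondences $\varphi_i:X\times K\times X_i\to2^{Y_i}$ and $T_i:X_{-i}\to2^{Y_i}$. Consider the system
$$x_i\in A_i(x_{-i}),\quad y_i\in Q_i(y_{-i}),\quad \varphi_i(x,y,u)\subset T_i(x_{-i})\ \text{ for all }u\in A_i(x_{-i}).\tag{3}$$
It has type (I) of [19] when $T_i$ is an ordering cone, and type (III) when $T_i$ is the complement of the negative interior of that cone.

**Theorem 6.** *Let $(X_i)_{i\in N}$ have the equilibrium property. Suppose that, for every $i$:*

*a) $A_i$ and $Q_i$ are as in Theorem 5;*

*b) $\varphi_i$ is lower semicontinuous and $T_i$ has a closed graph;*

*c) for each $(x_{-i},y_{-i})$, the solutions $(x_i,y_i)$ of the $i$th problem in (3) form a nonempty contractible set.*

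*Then the system has a solution.*

**Remark.** Both conclusions fail, for suitable data, on every family without the equilibrium property. The hypothesis on the $X_i$ therefore cannot be weakened.

## 4. Concluding remarks

On closed simply connected manifolds, every minimal family without the equilibrium property is either a pair or lies inside one set $N_d$. When the pairs cause no difficulty, failure requires a degree $d$ in which every prime is spoiled by some pair of players. We have proved the converse of this last statement for Lie groups and for replicated populations, and we do not claim it for arbitrary families. Simple connectivity is used both in the deformation theorem and in the factorization, and other fundamental groups remain to be studied.

## 5. Appendix

**Lemma 2.** *Let $M$ be a closed simply connected $m$-manifold and $Z$ a closed oriented triangulated $m$-manifold. Let $q:Z\to K$ be a simplicial surjection that is injective on each simplex, and let $\pi:Z\to M$ be such that $(\pi,q)$ is injective. Assume that $m\ge3$, or that $m=2$ and $q$ identifies only vertices.*

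*If $G:K\to M$ is such that the coincidence index of $Gq$ and $\pi$ vanishes on each component of $Z$, then $G$ can be deformed so that $Gq$ and $\pi$ have no coincidence.*

*Proof.* Call $G$ good at $y$ if $G(y)\notin S_y:=\pi(q^{-1}y)$. This is an open condition on $y$.

Let $D$ be a closed disc inside an open simplex of $K$, of the same dimension. Over $D$, the set $S_y$ consists of $r$ distinct points moving continuously, one for each sheet of $q$. A continuous family of homeomorphisms of $M$ carries $S_y$ to a fixed set $S$. If $G$ is good on $\partial D$, the obstruction to making it good on $D$ therefore lies in $\pi_{\dim D}(M,M\setminus S)$.

There is no obstruction if $\dim D<m$. For $\dim D\in\{m-1,m\}$, the hypotheses make $M\setminus S$ simply connected, so the relative Hurewicz theorem gives
$$\pi_m(M,M\setminus S)=H_m(M,M\setminus S;\mathbb Z)=\mathbb Z^r.$$
When $\dim D=m$, the coordinates of the obstruction are, up to sign, the coincidence indices on the $r$ sheets.

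By induction over the skeleta, make $G$ good on $K^{(m-1)}$. Let $c$ be the cochain assigning to each $m$-simplex of $Z$ its coincidence index. It suffices to arrange that $c=0$. By hypothesis, $c$ is an integral coboundary.

Let $\tau$ be an $(m-1)$-simplex of $Z$, and take $D$ inside $q(\tau)$. Deform $G|D$, relative to $\partial D$, to another good map. The homotopy $D\times[0,1]\to M$ can be chosen to represent any element of $\pi_m(M,M\setminus S)$. Choose plus or minus the generator belonging to the sheet $\tau$. Keep $G$ fixed on the rest of $K^{(m-1)}$, and extend the homotopy to $K$. By the difference cochain formula, $c$ changes by $\pm\delta\tau^*$. Finitely many such moves make $c=0$. ∎

*Proof of Theorem 1.* The Lefschetz theorem gives b) ⇒ a).

Suppose $L(F)=0$, so that there are $n\ge2$ players. Number them so that $m=\dim X_1$ is least, and put $Y=X_{-1}$. Let $\Gamma_i\subset X$ be the graph of $F_i$, and put $Z_i=\bigcap_{j\ne i}\Gamma_j$. Let $\pi$ and $q$ be the projections of $Z=Z_1$ to $X_1$ and $Y$.

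The equilibria are the coincidences of $F_1q$ and $\pi$. It suffices to deform the profile until Lemma 2 applies to $G=F_1|q(Z)$, since a homotopy of $G$ extends to $Y$ by Borsuk's theorem.

*Two players.* Here $Z\cong X_1$ is connected, $q=F_2$, and the coincidence index is $\pm L(F)=0$. If $m\ge3$, general position makes $F_2$ simplicial and injective on simplices, for suitable triangulations. If $m=2$ and $\dim Y\ge4$, make $F_2$ an immersion with finitely many multiple points. Lemma 2 applies in both cases.

If $m=2$ and $\dim Y=3$, then $H^2(Y)=0$ and $L(F)=1$, which is excluded. If both spaces are $S^2$, then $\deg F_1\deg F_2=-1$. The replies are then homotopic to isometries whose composite is antipodal.

*At least three players.* Now $\dim Y\ge2m$, and $\dim X_{-i}\ge4$ for every $i$. We shall put all equilibria on one component of $Z$.

*Step 1: an arc through the equilibria.* Make the replies smooth. Their values can be varied independently, so by transversality we may assume that the equilibria are nondegenerate. They form a finite set $E$.

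Distinct $a,b\in E$ satisfy $a_{-i}\ne b_{-i}$ for every $i$. We can therefore perturb the position of each equilibrium, and the derivatives there, separately. Arrange that the points of $E$ have distinct first coordinates and that $Z$ is a smooth graph over $X_1$ near each of them.

Choose a smooth arc $c:[0,1]\to X$ through $E$ that lies in $Z$ near $E$ and whose first coordinate is an embedding. Since $\Gamma_1$ has codimension $m\ge2$, we may assume that $c\cap\Gamma_1=E$. For $i\ge2$, the arc $c_{-i}$ is embedded.

*Step 2: moving $\Gamma_2,\dots,\Gamma_n$ onto the arc.* Suppose that $c\subset\Gamma_j$ for $2\le j<i$. As $X_i$ is simply connected, there is a smooth homotopy $h(t,s)$ from $F_i(c_{-i}(t))$ to $c_i(t)$. We may take it stationary for $t$ outside a compact set $J$ with $c(J)\cap E=\emptyset$. Put
$$T=\{(c_{-i}(t),h(t,s)):t\in J,\ 0\le s\le1\}.$$

Comparison of first coordinates shows that $T\cap E=\emptyset$. Since $Z_i\subset\Gamma_1$, the set $T\cap Z_i$ misses $c$. For $j\ne i$, the projection $\Gamma_j\to X_{-j}$ is injective, so $T\cap Z_i$ and $c\cap\Gamma_j$ have disjoint compact images in $X_{-j}$.

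Perturb each such $F_j$ near the first image and away from the second. The set $T$ has two parameters, while $Z_i$ is defined by at least four equations that can be varied independently. By Sard's theorem we obtain $T\cap Z_i=\emptyset$. A small enough perturbation preserves $E$ and the properties of $c$ already obtained.

Extend $h$ to a smooth homotopy $H$ of $F_i$. There is a neighbourhood $O$ of $c_{-i}(J)$ such that $(z,H(z,s))\notin Z_i$ for all $z\in O$ and all $s$. Replace $F_i(z)$ by $H(z,\rho(z))$, where $\rho$ is a smooth cutoff supported in $O$ and equal to $1$ on $c_{-i}(J)$. Then $c\subset\Gamma_i$, the equilibrium set is still $E$, and nothing has changed near $E$. After the step $i=n$, we have $c\subset Z$.

*Step 3: transversality along the arc.* Choose a complement $\nu$ to $\dot c_1$ in $TX_1$, and trivialize the bundles along $c$. On $\nu\oplus TY$, the derivative of the equations defining $Z$ is a matrix $(C\mid 1-A)$. Here $C$ has $m-1\ge1$ columns, and $A$ has zero diagonal blocks. All other entries of $A$, and all entries of $C$, can be perturbed freely without changing the replies on the arcs $c_{-i}$.

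The pairs $(C,A)$ for which this matrix is not surjective form an algebraic set of codimension at least two. Indeed, the nonzero polynomial $\det(1-A)$ has degree at most one in each entry, and so is square-free. Its singular locus has codimension at least two and contains all $A$ for which $1-A$ has corank at least two. Where the corank is one, failure of surjectivity imposes a further condition on $C$.

A generic path avoids this set. After a small perturbation, $\Gamma_2,\dots,\Gamma_n$ therefore meet transversally along $c$.

*Step 4: conclusion.* A last small perturbation makes these graphs meet transversally everywhere. Then $Z$ is a closed oriented $m$-manifold. By Step 3, all equilibria still lie on one component. Their coincidence indices sum to $\pm L(F)=0$, so the index vanishes on every component.

We may also take $q$ to be an immersion. It fails to be one only where the $\dim Y\times m$ matrix $\partial(F_2,\dots,F_n)/\partial x_1$ is not injective, and this condition has codimension $\dim Y-m+1>m$.

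A double point of $q$ is a triple $(x_1,x_1',y)$ with $x_1\ne x_1'$. It satisfies $2\dim Y$ independently variable equations in $2m+\dim Y\le2\dim Y$ unknowns. Generically the double points are isolated, and they are finite in number because $q$ is an immersion of a compact manifold. Take a fine triangulation of $Z$ with these points among its vertices, and apply Lemma 2. ∎

*Proof of Corollary 1.* If $L(F)=0$ on a finite subfamily, apply Theorem 1 and give the remaining players constant replies.

Conversely, take a regular game on the $X_i'$ and a finite set $S\subset N$. Fix the strategies outside $S$. If the resulting choice sets of the players in $S$ had empty intersection, so would suitable neighbourhoods of them. Lemma 1 would then give a reply profile without fixed points, hence with Lefschetz number zero. The homotopy equivalences would carry it to a profile on $(X_i)_{i\in S}$ with the same Lefschetz number, a contradiction. So the closed sets $\mathcal C_i$ have the finite intersection property, and compactness gives an equilibrium. ∎

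*Notation for Theorem 2.* For a simply connected compact polyhedron $M$, put
$$\mathfrak m=H^{>0}(M),\qquad V(M)=\mathfrak m/\mathfrak m^2,\qquad A(M)=\bigoplus_{r\ge0}\mathfrak m^r/\mathfrak m^{r+1}.$$
Thus $A(M)=S(V(M))/R$, where $S$ denotes the free graded-commutative algebra and $R$ is the ideal of relations. Homomorphisms of these algebras preserve degree and word length. We have $A(M\times M')=A(M)\otimes A(M')$, and $L(f)$ is the alternating trace of $f^*$ on $A(M)$.

For a self-map $f$, let $A_f$ and $V_f$ be the images of a high power of $f^*$ on $A(M)$ and $V(M)$. Then $V_f$ generates $A_f$, and $f^*$ is invertible on $A_f$. Projection along the kernel of that power is an algebra retraction $e:A(M)\to A_f$.

Spherical classes vanish on products, so they are functionals on $V(M)$. Let $U_f\subset V_f$ be the subspace annihilated by all the $W_d(f)$, and let $B_f$ be the subalgebra that it generates. We define **$\ell(f)$ as the alternating trace of $f^*$ on $B_f$**.

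The space $V_f^d/U_f^d$ is dual to the part of $W_d(f)$ on which $f_*$ is invertible. Hence
$$\Delta_d(f,t)=\det(1-tf^*\mid V_f^d/U_f^d).\tag{4}$$

The spaces $A_f,U_f,B_f$ do not change when $f$ is replaced by an iterate. If $\sigma$ commutes with $(ba)^k$, then $a\sigma$ commutes with $(ab)^{k+1}$. It follows that $a^*$ maps $U_{ab}$ injectively into $U_{ba}$, and $b^*$ does the reverse. Thus $a^*$ gives isomorphisms
$$A_{ab}\cong A_{ba},\qquad U_{ab}\cong U_{ba},\qquad B_{ab}\cong B_{ba},\tag{5}$$
which intertwine $(ab)^*$ and $(ba)^*$.

**Lemma 3.** *A graded complement $C$ of $U_f$ in $V_f$ lies in odd degrees, and $A_f=B_f\otimes\bigwedge C$.*

*Proof.* Let $\mu:M\times S^d\to M$ restrict to $f^k$ and $\sigma$, and write $A(S^d)=\mathbb Q[z]/(z^2)$. Restrict $\mu^*$ to $A_f$ and follow it by $(f^*)^{-k}e\otimes1$. The result is a homomorphism with
$$v\longmapsto v+\langle v,\sigma\rangle z\qquad(v\in V_f).$$
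If $d$ is even and $v\in V_f^d$ satisfies $v^r=0\ne v^{r-1}$, we get $r\langle v,\sigma\rangle v^{r-1}z=0$. So $\langle v,\sigma\rangle=0$, which proves that $C$ is odd.

For odd $d$, the homomorphism shows that the ideal of relations $R\subset S(U_f)\otimes\bigwedge C$ is stable under contraction with $\sigma$. It is therefore stable under contraction with every functional on $V_f/U_f$.

Write a relation as $\sum_Ir_Ic_I$, with $r_I\in S(U_f)$ and $c_I$ the monomials in a basis of $C$. Contraction along a maximal $I$ with $r_I\ne0$ gives $r_I\in R$. Subtract that term and repeat. Thus $R$ is generated by $R\cap S(U_f)$. ∎

The next lemma shows that the classes in $U_f$ receive no influence from outside the loop $f$.

**Lemma 4.** *Let $M,Y$ be simply connected compact polyhedra, and let $\phi:M\times Y\to M$ restrict to $f$ and $h$ on the two factors. Then $h^*:V(M)\to V(Y)$ vanishes on $U_f$.*

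*Proof.* Let $\mathcal A,\mathcal B$ be the Sullivan minimal models of $M,Y$ [7]. They are finite-dimensional in each degree. Represent $\phi$ by $\Phi:\mathcal A\to\mathcal A\otimes\mathcal B$. Its component $\varphi:\mathcal A\to\mathcal A$ represents $f$.

Split $\varphi$ in each degree into its invertible and nilpotent parts. This gives a differential subalgebra $\mathcal E$, on which $\varphi$ is invertible, and a retraction $e:\mathcal A\to\mathcal E$ of differential algebras. On $V(M)$ it induces the projection $e$ defined above.

Let $T$ be the $\mathcal B$-linear endomorphism of $\mathcal E\otimes\mathcal B$ extending $(\varphi^{-1}e\otimes1)\Phi|_{\mathcal E}$. Since $T-1$ raises the degree in $\mathcal B$, the series $\Theta=\log T$ is finite in each total degree. It is a derivation commuting with the differential.

The indecomposables of $H(\mathcal E\otimes\mathcal B)$ are $V_f\oplus V(Y)$. There $T$ fixes $V(Y)$ and sends $v\in V_f$ to $v+h^*v$. Hence $\Theta v=h^*v$.

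Take a functional $\beta$ on $V^d(Y)$. Regard it as a functional on the cocycles of $\mathcal B^d$, extend it to $\mathcal B^d$, and let it be zero in other degrees. Put $\beta_\#(a\otimes b)=\beta(b)\,a\otimes z$. This is a chain map of $\mathcal E$-bimodules. Therefore
$$\psi(a)=(\varphi^k\otimes1)\big(ea\otimes1+\beta_\#\Theta(ea)\big)$$
defines a homomorphism of differential algebras $\mathcal A\to\mathcal A\otimes H^*(S^d)$.

Its component in $\mathcal A$ is $\varphi^ke$. For large $k$ this agrees with $\varphi^k$ through degree $\dim M+1$, so the two are homotopic. Thus $\psi$ represents a map from $M\times S^d$ to the rationalization $M_{\mathbb Q}$. This map restricts to $f^k$ on $M$, and its restriction to $S^d$ has homology class $\beta h^*e$.

For a finite complex $M$, rationalization gives an isomorphism
$$\pi_d(\operatorname{Map}(M,M),f^k)\otimes\mathbb Q\cong\pi_d(\operatorname{Map}(M,M_{\mathbb Q}),f^k)$$
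[10, Chapter II]. So a nonzero multiple of $\beta h^*e$ is the class of a map commuting with $f^k$. Consequently $\beta h^*$ vanishes on $U_f$, for every $\beta$. ∎

*Proof of Theorem 2.* Filter $A_f$ by the powers of the ideal generated by $U_f$. By Lemma 3, the associated graded map is the tensor product of the maps on $B_f$ and $\bigwedge(V_f/U_f)$. With (4), this gives (1). Independence of the starting point follows from (5).

Write $A=A(X)$ and $V=\bigoplus_iV(X_i)$. For a word $w=(w_0,\dots,w_k)$, put $f_w=f_{w_0w_1}\cdots f_{w_{k-1}w_k}$. For $v\in V(X_i)$ we have $F^*v=\sum_jf_{ij}^*v$.

Let $\omega=(\omega_0,\omega_1,\dots)$ be a periodic sequence of players, let $s\omega$ be its shift, and put $\omega|k=(\omega_0,\dots,\omega_k)$. If $k$ is a period, denote by $U_\omega,B_\omega$ the spaces attached to the self-map $f_{\omega|k}$. They do not depend on the period chosen.

*Step 1: $F^*$ maps $U_\omega$ isomorphically onto $U_{s\omega}$.* Write $f_{\omega|k}=f_{\omega_0\omega_1}b$. By (5), $f_{\omega_0\omega_1}^*$ maps $U_\omega$ isomorphically onto $U_{s\omega}$.

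For $j\ne\omega_1$, let $\phi(x,y)$ be the value of $F_{\omega_0}$ at the profile with $b(x)$ in position $\omega_1$, with $y$ in position $j$, and with base points elsewhere. Its restrictions are homotopic to $f_{\omega|k}$ and $f_{\omega_0j}$. Lemma 4 gives $f_{\omega_0j}^*U_\omega=0$, which proves the claim. By induction, $f_w^*U_\omega=0$ whenever $w$ starts at $\omega_0$ but is not an initial segment of $\omega$.

*Step 2: the algebras $B_\omega$ are independent.* Take a finite set $\Omega$ of periodic sequences and a common period $k$. Apply $F_i^*:A(X_i)\to\bigotimes_jA(X_j)$ separately to every tensor factor of $A$, and repeat this operation $k$ times in all. We obtain a homomorphism
$$A\longrightarrow\bigotimes_{w=(w_0,\dots,w_k)}A(X_{w_k}),$$
whose $w$-component on $V(X_{w_0})$ is $f_w^*$.

The words $\omega|k$, $\omega\in\Omega$, are distinct. Retract the corresponding factors onto the $B_\omega$, using Lemma 3, and augment all the other factors. By Step 1, the composite
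$$\bigotimes_{\omega\in\Omega}B_\omega\xrightarrow{\ \text{multiplication}\ }A\longrightarrow\bigotimes_{\omega\in\Omega}B_\omega$$
is the automorphism $\bigotimes_\omega f_{\omega|k}^*$. So multiplication is split injective.

As $A$ is finite-dimensional, only finitely many $U_\omega$ are nonzero. This completes a).

Put $U=\bigoplus_\omega U_\omega\subset V$ and $B=\bigotimes_\omega B_\omega\subset A$. By Step 1, $F^*$ restricts to an automorphism of $B$ that permutes the factors according to the shift. Hence $B\subset A_F$, and $B$ is a retract of $A_F$.

Shift orbits correspond to cycles. The alternating trace of a map that cyclically permutes tensor factors equals that of the composite around the cycle. So the alternating trace of $F^*$ on $B$ is $\prod_\gamma\ell(f_\gamma)$.

*Step 3: all relations of $A_F$ come from $B$.* For an algebra $S(V')/R$, put $\operatorname{Rel}=R/V'R$, the finite-dimensional space of minimal relations. This is a functor, and it vanishes on exterior algebras with odd generators. It takes tensor products to direct sums: the relations of the factors generate all relations, and the projections onto the factors split the resulting map.

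It follows that $F^*$ acts on $\operatorname{Rel}A=\bigoplus_i\operatorname{Rel}A(X_i)$ by the block matrix with entries $\operatorname{Rel}f_{ij}^*$.

For any self-map $f$, a high power of $f^*$ factors through $e$. So $f^*$ has the same trace on $\operatorname{Rel}A(M)$ as on $\operatorname{Rel}A_f$, which equals $\operatorname{Rel}B_f$ by Lemma 3. Expanding the powers of the block matrix, we get for all $k\ge1$
$$\operatorname{tr}\big((F^*)^k\mid\operatorname{Rel}A_F\big)=\sum_{s^k\omega=\omega}\operatorname{tr}\big(f_{\omega|k}^*\mid\operatorname{Rel}B_\omega\big)=\operatorname{tr}\big((F^*)^k\mid\operatorname{Rel}B\big).$$

By Step 2, $\operatorname{Rel}B\to\operatorname{Rel}A_F$ is injective and commutes with $F^*$. On its cokernel, $F^*$ is invertible and all its powers have trace zero. The cokernel is therefore zero.

By the graded Nakayama lemma, the relations of $B$ generate those of $A_F$. Thus $A_F=B\otimes S(C)$ for a graded complement $C$ of $U$ in $V_F$. Finite dimensionality forces $C$ to be odd. Filtering as in the proof of (1), and using that $F^*$ is nilpotent on $V/V_F$, we obtain
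$$L(F)=\prod_\gamma\ell(f_\gamma)\prod_{d\text{ odd}}\det(1-F^*\mid V^d/U^d).$$

*Step 4: the determinants.* Expand the traces of $(F^*)^k$ on $V^d$ and on $U^d$ in blocks, and subtract. This gives
$$\operatorname{tr}\big((F^*)^k\mid V^d/U^d\big)=\sum_{|\gamma|\text{ divides }k}|\gamma|\operatorname{tr}\big((f_\gamma^*)^{k/|\gamma|}\mid V_{f_\gamma}^d/U_{f_\gamma}^d\big).$$
Multiply by $-t^k/k$, sum over $k$, and exponentiate. By (4), the result is $\det(1-tF^*\mid V^d/U^d)=D_d(t)$. This proves b) and c). ∎

*Proof of Theorem 3.* By Corollary 1, the equilibrium property passes to subfamilies. So it implies (A) and (B).

Assume (A), and let $F$ be a reply profile on a finite subfamily with $L(F)=0$. Every $f_\gamma$ is constant or a round trip, so $\ell(f_\gamma)\ne0$ by (1). By (2), $D_d(1)=0$ for some odd $d$.

Hold the players outside $N_d$ at their base points. The remaining reply profile has the same reactions within $N_d$, and hence the same polynomial $D_d$. By (2) its Lefschetz number is zero, so (B) fails.

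Condition (C) fails as well. Otherwise every factor of $D_d(t)$ would be congruent to $1$ modulo one prime $p$, and we would have $D_d(1)\equiv1\pmod p$. Corollary 1 now gives both assertions. ∎

**Lemma 5.** *Let $f$ be a self-map of a simply connected compact polyhedron $M$, and let $d$ be odd. If there is no prime $p$ with $\Delta_d(f,t)\equiv1\pmod p$, then $M$ has a self-map $u$ with $L(u)=0$.*

*Proof.* Let $W$ be the part of $W_d(f)$ on which $f_*$ is invertible, and let $\Lambda$ be its lattice of integral classes. Then $f_*$ is not nilpotent on $\Lambda/p\Lambda$ for any $p$.

Choose a finite set $\Sigma$ of maps $S^d\to M$ whose classes span $W$ and which all commute with one iterate $\phi=f^{k_0}$. By Serre's theorem, the maps $M\to S^d$ induce functionals spanning $W^*$. With $r=(\dim W)^2$, we can therefore choose successively $\sigma_j\in\Sigma$ and $h_j:M\to S^d$ so that
$$E_j=(\phi^j\sigma_jh_j)_*|_W,\qquad j=1,\dots,r,$$
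form a basis of $\operatorname{End}W$. Let $\mu_j:M\times S^d\to M$ restrict to $\phi$ and $\sigma_j$.

For integers $c_j$ and $k\ge0$, put
$$g_{r+1}=f^k,\qquad g_j(x)=\mu_j\big(g_{j+1}(x),[c_j]h_j(x)\big),\qquad u=\phi g_1,$$
where $[c]$ is a self-map of $S^d$ of degree $c$. On $W$ we have
$$u_*=P+\sum_jc_jE_j,\qquad P=f_*^{\,k+(r+1)k_0}.$$
Every member of $\Sigma$ commutes with $\phi g_1$, so $W\subset W_d(u)$.

Choose an integer $D\ge2$ with $D\operatorname{End}\Lambda\subset\sum_j\mathbb ZE_j$. Then choose $k$ so that $P$ is idempotent modulo $D$. By the Chinese remainder theorem, $P$ fixes modulo $D$ a vector that is nonzero modulo each prime factor of $D$. Dividing by the greatest common divisor of its coordinates gives a primitive $v\in\Lambda$ with $v-Pv\in D\Lambda$.

Since $v$ is primitive, we can choose the $c_j$ so that $\sum_jc_jE_jv=v-Pv$. Then $u_*v=v$, so $\Delta_d(u,1)=0$. By (1), $L(u)=0$. ∎

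*Proof of Theorem 4.* In a Lie group, every sphere commutes with every self-map, by multiplication. The cohomology is exterior, with $V^d$ dual to $\pi_d\otimes\mathbb Q$. Hence $\ell=1$, and (C) implies (A) by (1). Sufficiency in both parts now follows from Theorem 3.

Suppose that (C) fails in degree $d$. A polynomial different from $1$ is congruent to $1$ modulo only finitely many primes. So there are finitely many round trips $u_1,\dots,u_r$ such that, for each prime, some $\Delta_d(u_j,t)$ is not congruent to $1$.

a) Let $f=u_1\times\dots\times u_r$, a self-map of a product $M$. The space $W_d(f)$ contains each $W_d(u_j)$ as an invariant subspace, so Lemma 5 gives a self-map $u$ of $M$ with $L(u)=0$.

Choose two disjoint teams of players, each with joint strategy space $M$. Let the second team copy the first, and let the first reply to the second by $u$. This profile has Lefschetz number $L(u)=0$.

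b) Restrict to a finite subfamily in which (C) still fails in degree $d$ and all the lattices $\Lambda_i=\pi_d(X_i)/\text{torsion}$ are nonzero. For $i\ne j$, let $M_{ij}\subset\operatorname{Hom}(\Lambda_j,\Lambda_i)$ consist of the homomorphisms induced by maps. It is a subgroup, by pointwise multiplication. By Serre's theorem it has finite index. Choose $D\ge2$ with $D\operatorname{Hom}(\Lambda_j,\Lambda_i)\subset M_{ij}$ for all $i\ne j$.

Call a block matrix admissible if its diagonal blocks vanish and its other blocks lie in the $M_{ij}$. Every admissible matrix is induced by a profile $F_i(x_{-i})=\prod_{j\ne i}f_{ij}(x_j)$. By (1), it suffices to find one with eigenvalue $1$.

Suppose first that there are two players and $\Lambda_1$ has rank one. Composition $M_{12}\times M_{21}\to\mathbb Z$ is a bilinear form that is nonzero modulo every prime. By the Smith normal form it takes the value $1$, as required.

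Up to renumbering, the remaining case is that every $\Lambda_{-i}=\bigoplus_{j\ne i}\Lambda_j$ has rank at least two. For each prime power $p^e$ exactly dividing $D$, choose $i\ne j$, $a\in M_{ji}$ and $b\in M_{ij}$ with $ba$ not nilpotent modulo $p$. Replacing $b$ by a suitable $(ba)^kb$, we may assume that $ba$ is idempotent modulo $p^e$.

Choose $v_i$ in its image and nonzero modulo $p$, put $v_j=av_i$, and let the other blocks be zero. This vector is fixed modulo $p^e$ by the admissible matrix with blocks $a,b$. Two of its blocks are nonzero modulo $p$.

The Chinese remainder theorem combines these data into an admissible matrix $A$ and a vector $v$ with $Av\equiv v\pmod D$. Choose the integer coordinates of $v$ successively, so that they are nonzero and any prime dividing two of them divides $D$. Then every $v_{-i}$ is primitive.

Write $v-Av=Dw$, and choose $C_i:\Lambda_{-i}\to\Lambda_i$ with $C_iv_{-i}=w_i$. Let $C$ have block rows $C_i$ and zero diagonal blocks. The admissible matrix $A+DC$ fixes $v$. ∎

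*Proof of Corollary 2.* a) Spheres and the spaces $\mathbb CP^{2r+1}$ have self-maps without fixed points, so a repetition violates (A).

Otherwise, every $N_d$ has at most one member, and only (A) needs checking. The cohomology rings are truncated polynomial rings on one generator. A round trip can be nonzero on the generator only if the two generators have the same degree and height, that is, if the spaces coincide. In that case its Lefschetz number is $1+c+\dots+c^r$, which vanishes only for $c=-1$ and $r$ odd. On $\mathbb HP^r$ with $r\ge2$, the Steenrod operation $\mathcal P^1$ gives $c\equiv c^2\pmod3$, so $c\ne-1$.

b) Let a self-map of one of these groups act on $V^{2r+1}$ by $a_r$, in the degrees where this space is nonzero. We recall the standard argument that
$$a_r=\sum_kc_kk^r\tag{6}$$
for integers $c_k$ independent of $r$.

The representation ring is generated by the exterior powers of the standard representation $\rho:G\to SU(n)$. For a compact simply connected group, $K^*(G)$ is the exterior algebra on the classes of the fundamental representations [11]. So $\rho^*$ is onto in $K$-theory.

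Restriction to $\Sigma\mathbb CP^{n-1}\subset SU(n)$ detects the indecomposables of cohomology. It sends the standard class of $K^{-1}(SU(n))$ to $\eta-1$, where $\eta$ is the Hopf bundle. It sends any other class to some $\sum_kc_k(\eta^k-1)$. Taking Chern characters and pulling back by $\rho$ gives (6).

By (6), the $a_r$ are congruent modulo $2$. Of two nonisomorphic groups in the list, one has a generator in a degree where the other has none. A round trip starting at that group has some $a_r=0$, so all its $a_r$ are even. Reversing the order of composition does not change $\Delta_d$. Hence (C) holds with $p=2$.

c) The principal bundles $SU(3)\to S^5$ and $Spin(7)\to S^7$ have clutching classes in $\pi_4(SU(2))=\mathbb Z/2$ and $\pi_6(G_2)=\mathbb Z/3$; see [15] for the homotopy groups used here. Pulling back by maps of degrees $2$ and $3$ gives maps
$$SU(2)\times S^5\to SU(3),\qquad G_2\times S^7\to Spin(7).$$
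The first is a mod $p$ homology equivalence for every odd $p$, and the second is one for $p=2$.

Compact simply connected Lie groups are $p$-universal [16], [17]. In particular, a mod $p$ equivalence from a simply connected finite complex into such a group admits a mod $p$ equivalence in the opposite direction. We thus obtain round trips of degree prime to $p$ on $\pi_3$. They run between $SU(2)$ and $SU(3)$ for odd $p$, and between $G_2$ and $Spin(7)$ for $p=2$. So (C) fails in degree $3$, and Theorem 4 applies.

Now take $H\in\{SU(2),SU(3)\}$ and $G\in\{G_2,Spin(7)\}$. Their only common generator degree is $3$. We claim that every round trip between them has degree divisible by $6$ on $\pi_3$.

The degree is even by (6) if $H=SU(3)$, and because $\pi_4(G)=0$ if $H=SU(2)$. The generator of $\pi_3(G)$ comes from $G_2$, and $\pi_{10}(G_2)=0$. On the other hand, the $3$-torsion of $\pi_{10}(S^3)=\mathbb Z/15$ injects into $\pi_{10}(H)$. So every map $G\to H$ has degree divisible by $3$ on $\pi_3$, which proves the claim.

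By the proof of b), round trips between $SU(2)$ and $SU(3)$ have all $a_r$ even.

Finally, $\mathcal P^1$ is nonzero on $H^3(Spin(7);\mathbb F_3)$, while $H^7(G_2;\mathbb F_3)=0$. A round trip from $G_2$ through $Spin(7)$ therefore has $a_1\equiv0\pmod3$. By (6), also $a_5\equiv0\pmod3$.

Thus (C) holds with $p=2$ for the triples containing $SU(2)$ and $SU(3)$, and with $p=3$ for the other two triples. ∎

*Proofs of Theorems 5 and 6.* Let $\mathcal C_i$ be the set where agent $i$ is satisfied. Suppose that $u\in A_i(x_{-i})\cap P_i(x,y)$. At all nearby profiles, a fixed neighbourhood of $u$ lies in $P_i$, by openness of its graph, and meets $A_i$, by lower semicontinuity. Hence $\mathcal C_i$ is closed.

These sets form a regular game on the compact ANRs $X_i\times K_i$, which are homotopy equivalent to the $X_i$. Corollary 1 proves Theorem 5.

For Theorem 6, put $P_i(x,y)=\{u:\varphi_i(x,y,u)\not\subset T_i(x_{-i})\}$. Its graph is open, because $\varphi_i$ is lower semicontinuous and $T_i$ has a closed graph. Theorem 5 applies.

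For the Remark, take a reply profile $F$ without equilibria, as in the proof of Corollary 1. Let $K_i$ be a point, impose no constraints, and put $T_i=[0,\infty)$ and
$$\varphi_i(x,u)=\{\operatorname{dist}(u,F_i(x_{-i}))-\operatorname{dist}(x_i,F_i(x_{-i}))\}.$$
The only solution of the $i$th problem is $x_i=F_i(x_{-i})$. So neither the system nor its associated economy has a solution. ∎

## References

[1] S. A. Amitsur, On the characteristic polynomial of a sum of matrices, *Linear Multilinear Algebra* 8 (1980), 177–182.

[2] M. Blagojević, C. Schütte, Topology of the generalized Nash equilibrium problem, arXiv:2507.03753.

[3] G. E. Bredon, Some examples for the fixed point property, *Pacific J. Math.* 38 (1971), 571–575.

[4] G. Debreu, A social equilibrium existence theorem, *Proc. Nat. Acad. Sci. USA* 38 (1952), 886–893.

[5] E. Fadell, Some examples in fixed point theory, *Pacific J. Math.* 33 (1970), 89–100.

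[6] K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, *Proc. Nat. Acad. Sci. USA* 38 (1952), 121–126.

[7] Y. Félix, S. Halperin, J.-C. Thomas, *Rational Homotopy Theory*, Springer, 2001.

[8] L. Górniewicz, A. Granas, W. Kryszewski, On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts, *J. Math. Anal. Appl.* 161 (1991), 457–473.

[9] D. H. Gottlieb, Evaluation subgroups of homotopy groups, *Amer. J. Math.* 91 (1969), 729–756.

[10] P. Hilton, G. Mislin, J. Roitberg, *Localization of Nilpotent Groups and Spaces*, North-Holland, 1975.

[11] L. Hodgkin, On the K-theory of Lie groups, *Topology* 6 (1967), 1–36.

[12] S. Y. Husseini, The products of manifolds with the f.p.p. need not have the f.p.p., *Amer. J. Math.* 99 (1977), 919–931.

[13] S. Kwasik, F. Sun, Manifolds with the fixed point property and their squares, arXiv:1609.05802.

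[14] A. McLennan, Approximation of contractible valued correspondences by functions, *J. Math. Econom.* 20 (1991), 591–598.

[15] M. Mimura, The homotopy groups of Lie groups of low rank, *J. Math. Kyoto Univ.* 6 (1967), 131–176.

[16] M. Mimura, R. C. O'Neill, H. Toda, On p-equivalence in the sense of Serre, *Japan. J. Math.* 40 (1971), 1–10.

[17] M. Mimura, H. Toda, On p-equivalences and p-universal spaces, *Comment. Math. Helv.* 46 (1971), 87–97.

[18] J. Oprea, Decomposition theorems in rational homotopy theory, *Proc. Amer. Math. Soc.* 96 (1986), 505–512.

[19] M. Patriche, Existence of equilibrium for generalized games in choice form and applications, arXiv preprint, May 2016.

[20] H. Schirmer, Mindestzahlen von Koinzidenzpunkten, *J. Reine Angew. Math.* 194 (1955), 21–39.

[21] J.-P. Serre, Groupes d'homotopie et classes de groupes abéliens, *Ann. of Math.* 58 (1953), 258–294.

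[22] A. Stefanescu, M. Ferrara, M. V. Stefanescu, Equilibria of the games in choice form, *J. Optim. Theory Appl.* 155 (2012), 1060–1072.

[23] L. Tesfatsion, Pure strategy Nash equilibrium points and the Lefschetz fixed point theorem, *Internat. J. Game Theory* 12 (1983), 181–191.

[24] F. Wecken, Fixpunktklassen III, *Math. Ann.* 118 (1942), 544–577.
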